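\documentclass[runningheads]{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\e}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}
\title{Fair Algorithm Design over Time:\\ The Price of Near-Fairness when Jobs Arrive Online}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Shared systems are commonly run by proportional fairness, a rule that ignores job sizes and can be very inefficient. We ask whether knowledge of the sizes can make such a system efficient without harming any individual, when preemptible jobs arrive over time. The social cost is total weighted flow time. A schedule is {\em $\e$-fair} if, using $1+\e$ times the capacity of the fair and optimal benchmarks, it finishes {\em every} job no later than proportional fairness does. We give an online $\e$-fair mechanism whose cost is within a factor $(1/\e)^{O(1/\e)}$ of optimal whenever the feasible rates form a support-submodular polytope. This covers unrelated machines, polymatroids and single-source flows. Earlier methods give a constant factor only by doubling the capacity. The exponential dependence is unavoidable, even offline: on one machine with unit weights the best ratio is $e^{1/\e}$ up to factors polynomial in $\e$, and the Fair Sojourn Protocol attains it. Finally, for environments given by a family of compatible sets of job types, the best ratio is bounded for every $\e>0$ if and only if the family is a matroid. For routing on a path of two links, doubling the capacity is necessary.
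\end{abstract}

\section{Introduction}\label{sec:intro}

Processors, clusters and networks are usually shared fairly. Capacity is divided among the jobs that are present, without regard to their sizes. An operator who looks at the sizes can greatly reduce the average delay, but some users may then be worse off than before. It would be much easier to justify the use of this personal data if the operator could promise that nobody loses.

Niu, Totschnig and Vetta~\cite{NTV22} showed that such a promise can almost be kept for a batch of jobs on identical machines. If each job may finish an $\e$ fraction later than under the fair rule, then the social cost can be brought within a factor $\Theta(1/\e)$ of optimal. They conjectured that negligible bias reconciles fairness with efficacy much more widely, and named matching, assignment, flows and network routing as candidates.

But what if the jobs do not come in one batch? In a real system they arrive over time, and a job cares about its {\em flow time}, the time between its arrival and its completion. This changes the problem completely. For a batch of preemptible jobs, one can reserve an $\e$ fraction of the capacity for the optimal schedule, which slows that schedule by a factor $1/\e$. With arrivals, the reserved fraction is overloaded and its queue grows without bound. Running the fair and the optimal schedules side by side requires {\em twice} the capacity.

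We show that, in a broad class of environments, an arbitrarily small amount of extra capacity is enough. We also find out how the cost depends on that amount, and where the phenomenon stops.

\subsection{Overview and Results}

Section~\ref{sec:model} presents the model. Jobs are preemptible and reveal their sizes on arrival. The fair benchmark is proportional fairness, which is processor sharing on a single machine. A schedule is {\em $\e$-fair} if it runs at speed $1+\e$ and finishes every job no later than the fair benchmark does at speed $1$. Its {\em efficacy ratio} compares its total weighted flow time with the optimum at speed $1$. Two examples show that, for $\e<1$, the speed advantage over each of the two benchmarks is needed. We prove three main results, where $0<\e\le 1$.

\begin{enumerate}
\item {\em The price on one machine} (Section~\ref{sec:single}). With unit weights, the Fair Sojourn Protocol of Friedman and Henderson~\cite{FH03} has efficacy ratio at most $6\e^{-2}e^{1/\e}$. There are instances where every $\e$-fair schedule has ratio $\Omega(\e^2e^{1/\e})$.

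\item {\em A general mechanism} (Section~\ref{sec:multiple}). On every support-submodular polytope, and for arbitrary weights, a deterministic online mechanism is $\e$-fair and has efficacy ratio at most $(17/\e)^{4/\e+4}$. The bound is independent of the numbers of jobs and resources. By the first result, it is optimal up to a factor $O(\log\frac1\e)$ in the exponent. This is our central theorem.

\item {\em The boundary} (Section~\ref{sec:limits}). Suppose the environment is given by the sets of job types that can be served together. A bounded ratio is possible for every $\e>0$ if and only if these sets form a matroid. For a two-link path, and for the edges of a bipartite switch, the ratio on $n$ jobs is $\Omega(n/\log n)$ for every $\e<1$.
\end{enumerate}

The conjecture of~\cite{NTV22} is informal, and these results answer it for the versions of its problems in which jobs arrive over time. It holds for assigning jobs to machines and for single-source flows. It fails for multi-commodity routing, and for matching when the jobs are the edges.

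\section{Background and Related Work}\label{sec:background}

The requirement that no job finish later than under processor sharing was introduced by Friedman and Henderson~\cite{FH03}. Their Fair Sojourn Protocol meets it on one machine, using the virtual clock of fair queueing~\cite{DKS89}. The protocol has been studied by simulation~\cite{DCM16} and in stochastic models~\cite{Lu10}, but we know of no constant worst-case bound on its efficacy. Wierman and Harchol-Balter~\cite{WH03} use the same benchmark to classify queueing policies by expected slowdown. In networks, favouring small jobs can even cause instability~\cite{VBN05}.

Comparing an algorithm with a slightly slower optimum is the standard approach to flow time, due to Kalyanasundaram and Pruhs~\cite{KP00}. Processor sharing has a constant ratio at speeds above $2$ and an unbounded ratio at speeds below $2$~\cite{Edm00}. Our lower bounds build on the staircase instance used against it in~\cite{MPT94,KP00,Edm00}. We must show that the instance defeats {\em every} schedule that dominates the fair one.

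Im, Kulkarni and Munagala~\cite{IKM18} introduced scheduling with a polytope of feasible rates and analyzed proportional fairness~\cite{KMT98} there. Without a fairness constraint, speed $1+\e$ gives a constant ratio on unrelated machines~\cite{CGKM09,AGK12} and under a substitutes condition~\cite{CIP25}. The strongest such results are by J\"ager, Lindermayr and Zondervan. They defined support-submodular polytopes and showed that proportional fairness has a constant ratio on them at speed $2+\e$~\cite{JLZa}. They then gave a different algorithm that needs only speed $1+\e$~\cite{JLZb}. It does not need the job sizes, but it comes with no guarantee relative to the fair schedule.

We take three tools from~\cite{JLZb}: the procedure that maintains non-increasing prices, the cap on what a job pays, and the argument that charges payments to the optimum. The new ingredients are the relay structure of our mechanism, a lemma on sharing capacity with the fair schedule, and a sampled value function that makes the lemma usable.

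\section{The Dynamic Scheduling Problem}\label{sec:model}

There are $n$ jobs. Job $j$ has a release time $r_j\ge0$, a size $p_j>0$ and a weight $w_j>0$. The feasible rates form a polytope $P\subseteq\mathbb{R}^n_{\ge0}$ that is downward closed and allows each job a positive rate. A {\em speed-$s$ schedule} processes the released jobs at rates $z(t)\in sP$. Job $j$ finishes at the time $C_j$ when it has received $p_j$ units of work, and it is {\em alive} during $[r_j,C_j)$. The {\em social cost} is $\sum_jw_j(C_j-r_j)$, which is the integral over time of the alive weight.

An {\em online} mechanism knows the sizes and weights of the released jobs, and the restriction of $P$ to those jobs. For a vector $v$ and a set $S$, we write $v(S)=\sum_{j\in S}v_j$. The vector $v|_S$ agrees with $v$ on $S$ and is zero elsewhere.

\subsection{The Two Benchmarks}

Let $\OPT$ be the cost of an optimal speed-$1$ schedule $\mathcal{A}^*$. The fair mechanism $\mathcal{A}^f$ is {\tt Proportional Fairness}: {\em if $F$ is the set of alive jobs, use the rates $x\in P$, supported on $F$, that maximize $\sum_{j\in F}w_j\ln x_j$}. This rule never looks at a size. Define the {\em fair prices} by $u_j=w_j/x_j$ on $F$ and $u_j=0$ elsewhere. The first-order optimality condition is
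\begin{equation}\label{eq:pf}
u\cdot z\ \le\ u\cdot x\ =\ w(F)\qquad\text{for all } z\in P.
\end{equation}
A single machine has $P=\{z\ge0:\sum_jz_j\le1\}$. With unit weights, $\mathcal{A}^f$ then divides the machine equally among the alive jobs.

\subsection{The Conflict between Fairness and Efficacy}

Both examples use one machine and unit weights. The first shows that, if the optimum is as fast as the mechanism, then no constant amount of bias helps.

\begin{quote}
{\tt Example I.} Release a job of size $1$ at time $0$, and a job of size $1/N$ at each of the times $0,\frac1N,\frac2N,\dots$. The harmonic series diverges, so the fair mechanism, run at any fixed positive speed, finishes the large job at some finite time $D$. Fix $\lambda\ge1$ and stop the small jobs at an integer time $E\ge2\lambda D$. Serving the large job last gives $\OPT\le3E$. A speed-$1$ schedule has at least one unit of work left at every time before $E$. If it finishes the large job by time $\lambda D$, then at least $N$ jobs are alive throughout $[E/2,E)$. So its cost is at least $\frac N6\OPT$.
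\end{quote}

The second example is used in all our remaining lower bounds.

\begin{quote}
{\tt Example II.} Let the fair mechanism run at speed $s\in[1,2)$. There are $4N$ jobs. Set $p_1=p_2=1$ and $p_{k+1}=(1-\frac sk)p_k$ for $2\le k<N$. Jobs $N,\dots,4N$ all have size $\rho=p_N$. The release times are $r_1=r_2=0$ and $r_{k+1}=r_k+p_k$ for $k\ge2$. Put $T=r_N$ and $E=T+(3N+1)\rho$.

A speed-$1$ schedule can serve jobs $2,3,\dots$ as they arrive and job $1$ last. Hence
\begin{equation}\label{eq:stair-opt}
\OPT\ \le\ 2E+1.
\end{equation}
By induction, for $2\le k\le N$ the fair schedule has $k$ alive jobs at time $r_k$, each with $p_k$ work left. During $[T+i\rho,T+(i+1)\rho)$ it has at most $N+i$ alive jobs. Since $\sum_{i=0}^{\ell-1}\frac1{N+i}\ge\ln(1+\ell/N)$, it finishes jobs $1,\dots,N$ by time
\begin{equation}\label{eq:stair-deadline}
T+i_0\rho,\qquad\text{where } i_0=\lceil(e^{1/s}-1)N\rceil\le2N.
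\end{equation}
\end{quote}

This example shows that perfect fairness is ruinous even against a slower optimum.

\begin{proposition}\label{prop:perfect}
Fix $1<s<2$. In Example II, a speed-$s$ schedule that finishes every job no later than the speed-$s$ fair schedule has cost $\Omega(n^{2-s})\cdot\OPT$.
\end{proposition}
\begin{proof}
We have $p_k=\Theta(k^{-s})$ for $k\le N$. So $E=O(1)$ and $\OPT=O(1)$. The fair schedule is busy until time $T$ and then has $N\rho$ work left. Thus, for real $i\in[0,3N]$, any speed-$s$ schedule has at least $(N-1-(s-1)i)\rho$ work left at time $T+i\rho$.

The inequality $e^{1/s}<1/(1-1/s)$ gives $(s-1)(e^{1/s}-1)=1-2\xi$ for a constant $0<\xi<\frac12$. For $i_0\le i\le i_0+\xi N$, the work left is therefore at least $(\xi N-2)\rho$. By (\ref{eq:stair-deadline}), it all belongs to jobs of size $\rho$. So the cost is at least $\xi N\rho\cdot(\xi N-2)=\Omega(N^{2-s})$.
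\qed
\end{proof}

\subsection{Near-Fairness over Time}

The examples lead to the following definition.

\begin{definition}
A schedule is {\em $\e$-fair} if it has speed $1+\e$ and finishes every job no later than $\mathcal{A}^f$ does at speed $1$. Its {\em efficacy ratio} is its social cost divided by $\OPT$. The {\em price of $\e$-fairness} of a class of instances is the supremum, over the class, of the best efficacy ratio of an $\e$-fair schedule.
\end{definition}

Equivalently, the mechanism runs on the real system and the two benchmarks run on a system that is slower by a factor $1+\e$. If all jobs are released at time $0$, this slowdown multiplies every completion time by $1+\e$. So we recover the condition of~\cite{NTV22}, with proportional fairness in place of their random order. We require the guarantee for the schedule actually produced, whereas they require it in expectation.

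On any polytope the price of $1$-fairness is at most $1$, because we may add the rates of $\mathcal{A}^f$ and $\mathcal{A}^*$. The question is what happens for smaller $\e$. From now on $0<\e\le1$, and $\mathcal{A}^f$ runs at speed $1$.

\section{Scheduling on a Single Machine}\label{sec:single}

In this section there is one machine and all weights are $1$. Let $n(t)$ be the number of jobs alive in $\mathcal{A}^f$. The {\em virtual time} $V(t)$ starts at $0$, grows at rate $1/n(t)$ when $n(t)>0$, and is otherwise constant. The {\em tag} of job $j$ is $V(r_j)+p_j$, which is known on arrival. We run, at speed $1+\e$, the {\tt Fair Sojourn Protocol}: {\em serve the alive job with the smallest tag}.

The fair schedule finishes a job when $V$ reaches its tag. So the protocol is the earliest-deadline-first rule for the fair completion times. That rule meets any feasible set of deadlines, and hence the protocol is $\e$-fair~\cite{FH03}.

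\subsection{The Efficacy of the Fair Sojourn Protocol}

We compare the numbers of alive jobs at a fixed time $t$, ignoring jobs released later. Let $O$ be the set of jobs alive in $\mathcal{A}^*$ at time $t$. As $\mathcal{A}^*$ has finished all the others,
\begin{equation}\label{eq:load}
\text{for every $\tau\le t$, the jobs outside $O$ released in $[\tau,t]$ have total size at most $t-\tau$.}
\end{equation}
Write $p_j=d_j+q_j$, where $d_j$ is the work $\mathcal{A}^f$ has done on job $j$ by time $t$. Note that $d_j\le V(t)-V(r_j)$. For $x>0$, call job $j$ {\em $x$-small} if $q_j\le x$. These are exactly the jobs with tag at most $V(t)+x$, so the protocol prefers them to all others.

Let $t_0\le t$ be the latest time at which the protocol has finished every $x$-small job released strictly before that time. Put $a(x)=t-t_0$. Finally, define
$$K=e^{1+1/\e}\qquad\text{and}\qquad Q(x)\ =\sum_{j\in O:\ q_j\le x}q_j\ +\sum_{j\in O:\ d_j\le(K-1)x}d_j .$$

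\begin{lemma}\label{lem:busy}
For every $x>0$, we have $a(x)\le\frac{1+\e}{\e^2}\,Q(x)$.
\end{lemma}
\begin{proof}
Write $a=a(x)$, and let $J$ be the set of $x$-small jobs released in $[t_0,t]$. The protocol works on $J$ throughout $(t_0,t)$, so $p(J)\ge(1+\e)a$.

First suppose $V(t)-V(t_0)\le(K-1)x$. Each job of $J\cap O$ then appears in both sums of $Q(x)$, so $p(J\cap O)\le Q(x)$. By (\ref{eq:load}), $p(J\setminus O)\le a$. Hence $\e a\le Q(x)$, which suffices.

Otherwise, choose $t_1\in(t_0,t)$ with $V(t)-V(t_1)=(K-1)x$. The protocol is fair, so $\mathcal{A}^f$ is also busy throughout $(t_0,t)$. The function $\ell(\tau)=x+V(t)-V(\tau)$ decreases there at rate $1/n(\tau)$. Therefore
$$\int_{t_1}^t\frac{d\tau}{n(\tau)\ell(\tau)}\ =\ \ln K,$$
and some $\tau\in(t_1,t)$ has $n(\tau)\ell(\tau)\le a/\ln K$. We use this time to bound $q(J)$ in three parts.
\begin{itemize}
\item The jobs of $J$ released by time $\tau$ contribute at most $n(\tau)x$.
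\item The jobs of $J\cap O$ contribute at most the first sum of $Q(x)$.
\item Let $U$ be the set of all jobs outside $O$ released in $(\tau,t]$. By (\ref{eq:load}), $p(U)\le t-\tau$, and $\mathcal{A}^f$ does exactly $t-\tau$ work in $[\tau,t]$. So $q(U)$ is at most the work it does in $[\tau,t]$ on jobs outside $U$. The jobs alive at time $\tau$ receive at most $n(\tau)(V(t)-V(\tau))$ in total. A job $j\in O$ released after $\tau$ receives $d_j\le(K-1)x$, which is counted in the second sum of $Q(x)$.
\end{itemize}
On the other hand, $\mathcal{A}^f$ has done at most $a$ work on $J$, so $q(J)\ge\e a$. Altogether,
$$\e a\ \le\ q(J)\ \le\ n(\tau)\ell(\tau)+Q(x)\ \le\ \frac{\e}{1+\e}\,a+Q(x).$$
Rearranging gives the lemma.
\qed
\end{proof}

\begin{theorem}\label{thm:fsp}
On one machine with unit weights, the Fair Sojourn Protocol at speed $1+\e$ has, at every time, at most $6\e^{-2}e^{1/\e}$ times as many alive jobs as $\mathcal{A}^*$. In particular, its efficacy ratio is at most $6\e^{-2}e^{1/\e}$.
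\end{theorem}
\begin{proof}
Let $W$ be the set of jobs outside $O$ that are alive in the protocol at time $t$. By fairness, $0<q_j\le p_j$ for $j\in W$. The $x$-small jobs of $W$ were released in $[t-a(x),t]$, so by (\ref{eq:load}) their total size is at most $a(x)$. Thus, by Lemma~\ref{lem:busy},
$$|W|\ \le\ \sum_{j\in W}\frac{p_j}{q_j}\ =\ \int_0^\infty\frac{p(\{j\in W:q_j\le x\})}{x^2}\,dx\ \le\ \frac{1+\e}{\e^2}\int_0^\infty\frac{Q(x)}{x^2}\,dx .$$
Each job of $O$ contributes at most $1+(K-1)$ to the last integral. So the number of alive jobs is at most $\big(1+(1+\e)K/\e^2\big)|O|\le6\e^{-2}e^{1/\e}|O|$.
\qed
\end{proof}

\subsection{An Exponential Lower Bound}

The exponential term is exactly right, even for schedules that know the future.

\begin{theorem}\label{thm:lower}
For $\e\le\frac18$, the price of $\e$-fairness on one machine with unit weights is at least $\e^2e^{1/\e}/2000$.
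\end{theorem}
\begin{proof}
Take Example II with $s=1$ and $N=\lfloor e^{1/\e-6}\rfloor\ge7$. Then $p_k=\frac1{k-1}$ for $2\le k\le N$, so $T\le1+\ln N$ and $E\le5+\ln N\le\frac1\e-1$. By (\ref{eq:stair-opt}), $\OPT\le2/\e$.

At least $1+t$ work is released by any time $t\le E$. So a schedule of speed $1+\e$ has at least $1-\e t\ge\e$ work left at that time. If the schedule is $\e$-fair then, by (\ref{eq:stair-deadline}), during $[T+2N\rho,T+3N\rho]$ this work belongs to jobs of size $\rho$. Its cost is thus at least $N\rho\cdot\e/\rho=\e N$. The ratio is at least $\e^2N/2\ge\e^2e^{1/\e}/(4e^6)$.
\qed
\end{proof}

\section{Scheduling on Multiple Resources}\label{sec:multiple}

We now allow arbitrary weights and many resources. For a price vector $v\ge0$, let $h(v)=\max_{z\in P}v\cdot z$. Following~\cite{JLZa}, the polytope $P$ is {\em support submodular} if the set function $S\mapsto h(v|_S)$ is submodular for every $v\ge0$. We assume this throughout the section. Unrelated machines, generalized flows and all polymatroids have the property~\cite[Section 4]{JLZa}. Polymatroids in turn include identical and related machines, and flows from one source to many clients in a capacitated network.

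Here there is no virtual time, and earliest-deadline-first may miss feasible deadlines. So we need a different idea. Cut every job into $L\approx2/\e$ equal {\em layers}, and cut the capacity into $L$ equal slices. If slice $k$ serves layer $k$ at the fair rates, we recover $\mathcal{A}^f$. Now add one more slice, and use it to serve layer $1$ efficiently. Most of layer $1$ then finishes early, which leaves slice $1$ largely unused. Its unused part can serve layer $2$ efficiently. That frees slice $2$ for layer $3$, and so on. In this way the single extra slice is relayed through all the layers.

The difficulty is that the unfinished jobs of one layer keep their fair rates, and so obstruct the next layer. We must show that the obstruction costs only a constant times their weight. Fix
$$\delta=\frac{\e}{12},\qquad\sigma=\frac1{1-3\delta},\qquad L=\Big\lceil\frac2\e\Big\rceil .$$

\subsection{Balanced Prices}

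For a set $S$, let $\tilde S$ contain each element of $S$ independently with probability $\delta^2$. The {\em sampled value} of $S$ at prices $v$ is
$$H_v(S)\ =\ \mathbb{E}\big[h(v|_{\tilde S})\big].$$
This is an average of the submodular functions $S\mapsto h(v|_{S\cap X})$ over sets $X$, so it is submodular. It is continuous and non-decreasing in $v$, and depends only on $v|_S$. For $j\in S$, it equals $H_v(S-j)$ when $v_j=0$, and it tends to infinity with $v_j$.

Say that a vector $v\ge0$ supported on $A$ is {\em balanced on $A$} if
\begin{equation}\label{eq:cover}
H_v(S)\ \ge\ w(S)\qquad\text{for all }S\subseteq A,
\end{equation}
with equality for $S=A$. In particular $v_j>0$ on $A$. The next lemma is the pricing procedure of~\cite{JLZb}, applied to the sampled value.

\begin{lemma}\label{lem:maintain}
Let $A$ be initially empty, and let each job enter and leave it once. Prices balanced on $A$ can be maintained online so that the price of a job never increases after it has entered.
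\end{lemma}
\begin{proof}
When $j$ enters, keep the other prices and choose $v_j$ so that $H_v(A+j)=w(A)+w_j$. By submodularity, $H_v(S+j)\ge H_v(S)+w_j$ for every $S\subseteq A$. So $v$ is balanced on $A+j$.

When a job leaves, set its price to zero. Then (\ref{eq:cover}) still holds for the remaining set $A$. Call a set {\em tight} if it satisfies (\ref{eq:cover}) with equality. Take the jobs of $A$ in turn, and lower each price to the least value that preserves (\ref{eq:cover}). This value is positive, and by continuity the job then lies in a tight set. Tight sets stay tight under later reductions. If $S$ and $S'$ are tight, then
$$H_v(S\cup S')\ \le\ H_v(S)+H_v(S')-H_v(S\cap S')\ \le\ w(S\cup S'),$$
so their union is tight. Hence $A$ is tight at the end.
\qed
\end{proof}

Sampling inflates the prices. The next lemma shows that a schedule can exploit this only to the extent of the weight that it is serving.

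\begin{lemma}\label{lem:expense}
If $v$ is balanced on $A$ and $z\in P$ is supported on $O$, then $v\cdot z\le w(A)+w(O)/\delta^2$.
\end{lemma}
\begin{proof}
For every outcome of $\tilde A$, monotonicity and submodularity give
$$v\cdot z\ \le\ h(v|_{\tilde A\cup(O\cap A)})\ \le\ h(v|_{\tilde A})+\sum_{j\in O\cap A}\Big(h(v|_{\tilde A+j})-h(v|_{\tilde A-j})\Big).$$
The first term has expectation $H_v(A)=w(A)$. The term for $j$ has expectation $(H_v(A)-H_v(A-j))/\delta^2$. This is at most $w_j/\delta^2$, by (\ref{eq:cover}) applied to $A-j$.
\qed
\end{proof}

\subsection{Sharing Capacity with the Fair Schedule}

In this subsection, $x$ and $u$ are the fair rates and fair prices of a set $F$. The weight of $F$ may be enormous, since the fair schedule may be far behind the optimum. It is essential that $w(F)$ does not appear in the next two bounds.

\begin{lemma}\label{lem:carry}
Let $R$ and $B$ be disjoint subsets of $F$. Let $c>0$ and $v\ge0$, with $v_j\le cu_j$ for $j\in R$. Then, for every $\pi\ge0$,
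$$h(v|_R+\pi|_B)\ \ge\ h(v|_R)+\pi\cdot x|_B-c\,w(R\cup B).$$
\end{lemma}
\begin{proof}
Let $G=F\setminus(R\cup B)$ and $\theta=v|_R+\pi|_B+cu|_G$. By support submodularity,
$$h(\theta|_{R\cup B})-h(\theta|_R)\ \ge\ h(\theta)-h(\theta|_{R\cup G}).$$
Now $h(\theta)\ge\theta\cdot x\ge\pi\cdot x|_B+c\,w(G)$. Also $\theta|_{R\cup G}\le cu$, so (\ref{eq:pf}) gives $h(\theta|_{R\cup G})\le c\,w(F)$. Subtracting proves the lemma.
\qed
\end{proof}

The loss $c\,w(R)$ is the reason for sampling. In expectation, a sample of $R$ has only a $\delta^2$ fraction of its weight, while at balanced prices it still has value at least $w(R)$.

\begin{lemma}\label{lem:extra}
Let $A,B\subseteq F$, and let $v$ be balanced on $A$. There is a vector $y\ge0$ supported on $A$ such that
\begin{enumerate}
\item[(a)] $y+x|_B\in(1+\delta)P$;
\item[(b)] $v_jy_j\le w_j/\delta$ for every job $j$;
\item[(c)] $v\cdot y\ge(1-2\delta)\,w(A)-\frac2\delta\,w(B)$.
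\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y=\{j\in A:v_j>u_j/\delta\}$. Set $y'_j=w_j/v_j$ on $Y$ and $y'_j=0$ elsewhere. Then $y'\le\delta x$, so $y'\in\delta P$. Moreover $v\cdot y'=w(Y)$.

Let $A'=A\setminus(Y\cup B)$. Choose $y''\ge0$ supported on $A'$ to maximize $v\cdot y''$, subject to (b) and to $y''+x|_B\le z$ for some $z\in P$. This linear program is feasible and bounded. Dualizing the last constraint, we get
\begin{equation}\label{eq:dual}
v\cdot y''\ =\ \min_{\pi\ge0}\ \bigg[\,h(\pi)-\pi\cdot x|_B+\sum_{j\in A'}\frac{w_j}{\delta}\max\Big(0,\,1-\frac{\pi_j}{v_j}\Big)\bigg].
\end{equation}
Fix $\pi$, and let $R=\{j\in A':\pi_j\ge(1-\delta)v_j\}$. The sum in (\ref{eq:dual}) is at least $w(A'\setminus R)$.

For every outcome of $\tilde R$ we have $\pi\ge(1-\delta)v|_{\tilde R}+\pi|_B$. Since $R$ avoids $Y$ and $B$, Lemma~\ref{lem:carry} applies to $\tilde R$ and $(1-\delta)v$ with $c=1/\delta$. It gives
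$$h(\pi)-\pi\cdot x|_B\ \ge\ (1-\delta)\,h(v|_{\tilde R})-\frac{w(\tilde R)+w(B)}{\delta}.$$
Take expectations, using (\ref{eq:cover}) and $\mathbb{E}[w(\tilde R)]=\delta^2w(R)$. The right side has expectation at least $(1-2\delta)w(R)-w(B)/\delta$. Hence
$$v\cdot y''\ \ge\ (1-2\delta)\,w(A')-w(B)/\delta .$$
Put $y=y'+y''$. Property (a) holds because $y'\in\delta P$ and $y''+x|_B\in P$. Property (b) holds because the two vectors satisfy it and have disjoint supports. Property (c) follows from $w(Y)+w(A')\ge w(A)-w(B)$.
\qed
\end{proof}

\subsection{The Fairness of Relay Scheduling}

It is convenient to scale each layer up by a factor $L$, so that it holds a full-size copy of every job. The {\tt Relay Mechanism} is then the following.
\begin{enumerate}
\item Simulate $\mathcal{A}^f$. Let $F$ be its current set of alive jobs and $x$ its current rates.
\item When job $j$ is released, put a copy of size $p_j$ in each layer $k=1,\dots,L$. Let $A_k$ be the set of jobs with an unfinished copy in layer $k$, and let $A_0=\emptyset$. Maintain prices $v^k$ balanced on $A_k$ by Lemma~\ref{lem:maintain}.
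\item Obtain $y^k$ from Lemma~\ref{lem:extra} with $A=A_k$, $B=A_{k-1}$ and $v=v^k$. Process the copies of layer $k$ at rates $x|_{A_k}+\sigma y^k$.
\item Process each real job at the average of the rates of its $L$ copies.
\end{enumerate}
An unfinished copy always runs at least at its fair rate. So $A_k\subseteq F$ at all times, as Step~3 requires. The rates are recomputed only when a job is released, or when a copy or a simulated job finishes. This happens at most $(L+2)n$ times. The mechanism is online. It is also deterministic, since sampling enters only through the expectation $H_v$.

\begin{theorem}\label{thm:relay-fair}
On a support-submodular polytope, the Relay Mechanism is $\e$-fair. Indeed, at every time, every job has received at least as much work as under $\mathcal{A}^f$.
\end{theorem}
\begin{proof}
Every copy has received at least that much work, and so has their average. It remains to check the speed. The real rates are
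$$\frac1L\sum_{k=1}^L\big(x|_{A_k}+\sigma y^k\big)\ \le\ \frac\sigma L\sum_{k=1}^L\big(y^k+x|_{A_{k-1}}\big)+\frac1L\,x|_{A_L}.$$
By Lemma~\ref{lem:extra}(a) and convexity, the right side lies in $\big(\sigma(1+\delta)+\frac1L\big)P$. Finally, $\sigma(1+\delta)=1+\frac{4\delta}{1-3\delta}\le1+\frac\e2$ and $\frac1L\le\frac\e2$.
\qed
\end{proof}

\subsection{The Efficacy of Relay Scheduling}

Let $a_k=\int_0^\infty w(A_k(t))\,dt$ be the cost of layer $k$, with $a_0=0$. These costs are finite because $A_k\subseteq F$. Each step of the relay loses only a factor that depends on $\delta$.

\begin{lemma}\label{lem:step}
For $1\le k\le L$, we have $a_k\le\frac2{\delta^2}\big(a_{k-1}+\frac1\delta\OPT\big)$.
\end{lemma}
\begin{proof}
Write $v=v^k$ and $y=y^k$. Define the {\em payment} of job $j$ to be $b_j=\sigma\int v_j(t)y_j(t)\,dt$. By Lemma~\ref{lem:extra}(c),
\begin{equation}\label{eq:income}
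\sum_jb_j\ \ge\ \sigma\Big((1-2\delta)\,a_k-\frac2\delta\,a_{k-1}\Big).
\end{equation}
Take any $t\ge r_j$. Before time $t$, the job pays at rate at most $\sigma w_j/\delta$, by Lemma~\ref{lem:extra}(b). After time $t$, it buys at most $p_j$ units of work at a price of at most $v_j(t)$. Thus
$$b_j\ \le\ \frac\sigma\delta\,w_j(t-r_j)+p_jv_j(t).$$
Let $z^*(t)$ be the rates of $\mathcal{A}^*$ and $C^*_j$ its completion times. Average this inequality over $t\in[r_j,C_j^*]$ with density $z^*_j(t)/p_j$, and sum over $j$. Then apply Lemma~\ref{lem:expense}, with $O$ the set of jobs alive in $\mathcal{A}^*$ at time $t$. We obtain
\begin{equation}\label{eq:outlay}
\sum_jb_j\ \le\ \frac\sigma\delta\,\OPT+\int v(t)\cdot z^*(t)\,dt\ \le\ \frac\sigma\delta\,\OPT+a_k+\frac1{\delta^2}\,\OPT .
\end{equation}
Combine (\ref{eq:income}) and (\ref{eq:outlay}), and multiply by $1/\sigma=1-3\delta$. This gives $\delta a_k\le\frac2\delta a_{k-1}+\frac2{\delta^2}\OPT$, as required.
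\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\e\le1$. On every support-submodular polytope, and for arbitrary weights, the Relay Mechanism is an online $\e$-fair mechanism with efficacy ratio at most $(17/\e)^{4/\e+4}$.
\end{theorem}
\begin{proof}
A job finishes when its last copy does, so the social cost is at most $\sum_ka_k$. Put $M=2/\delta^2$, so that $288\le M\le(17/\e)^2$. By Lemma~\ref{lem:step} and induction, $a_k\le(M+\dots+M^k)\,\OPT/\delta$. Therefore
$$\sum_{k=1}^La_k\ \le\ \frac{2M^L}{\delta}\,\OPT\ \le\ \frac{24}\e\Big(\frac{17}\e\Big)^{4/\e+2}\OPT\ \le\ \Big(\frac{17}\e\Big)^{4/\e+4}\OPT .$$
Fairness is Theorem~\ref{thm:relay-fair}.
\qed
\end{proof}

\section{The Limits of Near-Fairness}\label{sec:limits}

Is an assumption like submodularity really needed? Let $\mathcal{I}$ be a family of subsets of a finite set of {\em types}, closed under taking subsets and containing every singleton. Its members are the sets of types that can be served together. In an {\em $\mathcal{I}$-instance}, each job has a type, and any number of jobs may share a type. Rates are feasible if the vector of total rates of the types lies in the convex hull of the incidence vectors of $\mathcal{I}$.

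For example, take a path of two unit-capacity links. Type $\beta$ uses the first link, type $\gamma$ uses the second, and type $\alpha$ uses both. The maximal sets are $\{\alpha\}$ and $\{\beta,\gamma\}$. The same family describes three consecutive edges $\beta,\alpha,\gamma$ of a bipartite switch that serves one matching at a time.

\begin{theorem}\label{thm:matroid}
The price of $\e$-fairness of $\mathcal{I}$-instances is finite for every $\e>0$ if and only if $\mathcal{I}$ is a matroid. If it is not a matroid, there is an integer $d\ge1$ such that, for each fixed $\e<1/d$, the price on instances with at most $n$ unit-weight jobs is $\Omega(n/\log n)$. For the two-link path, $d=1$.
\end{theorem}
\begin{proof}
If $\mathcal{I}$ is a matroid, the feasible rates are those for which $z(S)$ is at most the rank of the set of types of $S$, for every set $S$ of jobs. This is a polymatroid, so Theorem~\ref{thm:main} applies.

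Otherwise, the exchange axiom fails for some $I,J\in\mathcal{I}$ with $|I\setminus J|=1$ and $|J\setminus I|=2$~\cite[Theorem 39.1]{Sch03}. That is, there are a set $Z$ and three further types $\alpha,\beta,\gamma$ with
$$Z+\alpha\in\mathcal{I},\qquad Z+\beta+\gamma\in\mathcal{I},\qquad Z+\alpha+\beta\notin\mathcal{I},\qquad Z+\alpha+\gamma\notin\mathcal{I}.$$
Let $d=|Z|+1$. For the two-link path, $Z=\emptyset$. Fix $\e<1/d$ and put $\eta=\frac{1-\e d}{2d}$. Take $N$ large and let $m=\lfloor\eta N\rfloor$.

{\em The instance.} Use the sizes and release times of Example II with $s=1$, so that $\rho=\frac1{N-1}$ and $T=O(\log N)$. For each type in $Z$, release a copy of jobs $1,\dots,2N$. For type $\gamma$, release a copy of jobs $1,\dots,N$. At time $T$, release one job of type $\beta$ and size $\frac12$. At each time $T+i/m$ with $0\le i<m$, release a job of type $\alpha$ and size $1/m$. There are $\Theta(N)$ jobs.

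{\em The optimum.} Postpone job $1$ of each type in $Z+\gamma$, job $N$ of type $\gamma$, and the job of type $\beta$. All other jobs can be served as they arrive, using $Z+\gamma$ before time $T$ and $Z+\alpha$ afterwards. Then serve the $d+2$ postponed jobs. Only $O(1)$ jobs are alive at any time, so $\OPT=O(\log N)$.

{\em The fair schedule.} Jobs of the same type always get equal rates, and until time $T$ each type in $Z+\gamma$ gets total rate $1$. So at time $T$ each of these types has $N$ jobs with $\rho$ work left. They run at rate at most $1/N$, and hence stay alive throughout $[T,T+1]$.

Take a time in this interval at which the job of type $\beta$ is alive. Let $n_i$ be the number of alive jobs of type $i$, and let $X_i\le1$ be their total rate. Apply (\ref{eq:pf}) to the vector that gives each type in $Z+\beta+\gamma$ total rate $1$, divided equally. This yields
$$\sum_{i\in Z+\beta+\gamma}n_i\Big(\frac1{X_i}-1\Big)\ \le\ n_\alpha\ \le\ \eta N .$$
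Every term is non-negative, so $X_i\ge1-\eta$ for all $i\in Z+\gamma$.

Write $X$ as a lottery over members of $\mathcal{I}$. With probability at least $1-d\eta$, the chosen set contains $Z+\gamma$. Such a set cannot contain $\alpha$. It must then contain $\beta$, since otherwise adding $\beta$ would improve the fair objective. Hence $X_\beta\ge1-d\eta=\frac{1+\e d}2$. It follows that the job of type $\beta$ finishes by time $T+D$, where $D=\frac1{1+\e d}$.

{\em Any $\e$-fair schedule.} The $d+1$ types of $Z+\alpha+\beta$ are not compatible, so they receive total rate at most $(1+\e)d$. During $[T,T+D]$, half a unit of this work must go to type $\beta$. In the same interval, jobs of types $Z+\alpha$ with total size at least $dD$ are released, each of size at most $1/m$. The work left on these jobs at time $T+D$ is at least
$$\xi\ =\ \frac12-\e dD\ =\ \frac{1-\e d}{2(1+\e d)}\ >\ 0 .$$
It is cleared at rate at most $2d$. So at least $\xi m/2$ jobs are alive for a further $\xi/(4d)$ units of time, and the cost is $\Omega(N)$.
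\qed
\end{proof}

Thus, on the two-link path, the price is unbounded for every $\e<1$ and at most $1$ for $\e=1$. To obtain both guarantees one needs as much capacity as it takes to run the two benchmarks side by side.

\section{Conclusion}

When jobs arrive over time, a small amount of extra capacity lets a scheduler use job sizes to come within a constant factor of the optimum while delaying nobody. This holds on every support-submodular polytope, at a price that is exponential in $1/\e$ even on one machine. Among systems of compatible types, it holds exactly for matroids.

Several questions remain. Our bounds leave the logarithm of the general price between $\Omega(\frac1\e)$ and $O(\frac1\e\log\frac1\e)$. We have not shown that the Relay Mechanism runs in polynomial time, since it evaluates the sampled value exactly. It also needs each size on arrival, and we do not know whether a mechanism that learns sizes only at completion can give the same guarantee.

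\begin{thebibliography}{99}
\bibitem{AGK12} S. Anand, N. Garg, A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. SODA, 2012.
\bibitem{CGKM09} J. Chadha, N. Garg, A. Kumar, V. Muralidhara. A competitive algorithm for minimizing weighted flow time on unrelated machines with speed augmentation. STOC, 2009.
\bibitem{CIP25} Q. Chen, S. Im, A. Petety. Online scheduling via gradient descent for weighted flow time minimization. SODA, 2025. arXiv:2409.03020.
\bibitem{DCM16} M. Dell'Amico, D. Carra, P. Michiardi. PSBS: Practical size-based scheduling. IEEE Transactions on Computers, 2016. arXiv:1410.6122.
\bibitem{DKS89} A. Demers, S. Keshav, S. Shenker. Analysis and simulation of a fair queueing algorithm. SIGCOMM, 1989.
\bibitem{Edm00} J. Edmonds. Scheduling in the dark. Theoretical Computer Science, 2000.
\bibitem{FH03} E. Friedman, S. Henderson. Fairness and efficiency in web server protocols. SIGMETRICS, 2003.
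\bibitem{IKM18} S. Im, J. Kulkarni, K. Munagala. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. Journal of the ACM, 2018.
\bibitem{JLZa} S. J\"ager, A. Lindermayr, B. Zondervan. Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545.
\bibitem{JLZb} S. J\"ager, A. Lindermayr, B. Zondervan. Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681.
\bibitem{KP00} B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. Journal of the ACM, 2000.
\bibitem{KMT98} F. Kelly, A. Maulloo, D. Tan. Rate control for communication networks: Shadow prices, proportional fairness and stability. Journal of the Operational Research Society, 1998.
\bibitem{Lu10} Y. Lu. Ratio between average sojourn times under processor sharing and fair sojourn protocol. Probability in the Engineering and Informational Sciences, 2010.
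\bibitem{MPT94} R. Motwani, S. Phillips, E. Torng. Nonclairvoyant scheduling. Theoretical Computer Science, 1994.
\bibitem{NTV22} A. Niu, A. Totschnig, A. Vetta. Fair algorithm design: Fair and efficacious machine scheduling. arXiv:2204.06438.
\bibitem{Sch03} A. Schrijver. Combinatorial Optimization: Polyhedra and Efficiency. Springer, 2003.
\bibitem{VBN05} M. Verloop, S. Borst, R. N\'u\~nez-Queija. Stability of size-based scheduling disciplines in resource-sharing networks. Performance Evaluation, 2005.
\bibitem{WH03} A. Wierman, M. Harchol-Balter. Classifying scheduling policies with respect to unfairness in an M/GI/1. SIGMETRICS, 2003.
\end{thebibliography}
\end{document}
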